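# EXACTLY MINIMAX ESTIMATES THAT ARE EFFICIENT AWAY FROM THE BINOMIAL CASE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Independent observations are taken from an unknown distribution on $[0,1]$, and the loss is the squared error. The minimax estimate of the mean given by Hodges and Lehmann is asymptotically inefficient unless the mean is $\frac12$. For every sample size $n\ge3$ we exhibit an estimate with exactly the same maximum risk, which is asymptotically efficient at every distribution not carried by $\{0,1\}$.

We then determine how far such an improvement can be pushed. When the mean tends to $p\ne0,\frac12,1$, the critical distance of the observations from $\{0,1\}$ is $\{4p(1-p)\}^{\sqrt n/2}$, up to a factor $e^{o(\sqrt n)}$.

Finally we consider the expectation of a Lipschitz kernel of degree at least two, supposed not constant on the binomial distributions. Under a condition on the asymptotic variance, the minimax risk equals that of the binomial problem for all large $n$, and is attained by an estimate that is efficient at every other distribution. The condition is necessary and sufficient for the equality to persist under small changes of the kernel.

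**2. Introduction.** Let $X_1,\dots,X_n$ be independent, with a common distribution $F$ on $[0,1]$ having mean $\mu$ and variance $\sigma^2$. We call $F$ *binomial* if it is carried by $\{0,1\}$, and write $B_p$ for the binomial distribution with mean $p$. Hodges and Lehmann [1] showed that

$$d=\bar X-\beta(\bar X-\tfrac12),\qquad \beta=\frac1{1+\sqrt n},\tag{2.1}$$

is minimax for $\mu$, both when $F$ is known to be binomial and when it is arbitrary. In the binomial problem $d$ has constant risk $\beta^2/4$, and is the Bayes estimate for the prior density proportional to $\{p(1-p)\}^{\sqrt n/2-1}$.

They also observed that in the binomial problem $d$ is worse than $\bar X$ outside a shrinking interval around $\frac12$, and counted this against the minimax principle. The same defect appears for arbitrary $F$. Put

$$u(x)=x(1-x),\qquad \tau=\tau(F)=Eu(X_1)=\mu(1-\mu)-\sigma^2,$$

so that $\tau=0$ exactly when $F$ is binomial. The risk of $d$ is

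$$\beta^2\{\sigma^2+(\mu-\tfrac12)^2\}=\beta^2(\tfrac14-\tau),\tag{2.2}$$

and its bias term is of the same order as the variance.

Every minimax estimate must agree with $d$ on samples of zeros and ones, because the Bayes estimate is unique. Our question is how much more is forced. We call a sequence of estimates $\delta_n$ of the mean *efficient* at $F$, or along a sequence $F_n$, if $nE(\delta_n-\bar X)^2\to0$. Its risk is then $\sigma^2/n+o(1/n)$.

Improving on a minimax rule in part of the parameter space, at the price of a larger maximum risk, has been studied by Hodges and Lehmann [2] and Bickel [3]. Here no increase at all is allowed.

The reduction to binomial distributions has also been carried further. Ferguson and Kuo [4] showed that they are least favorable for estimating the variance when $2\le n\le13$, $n\ne4$. Sudijono, Dobriban and Tchetgen Tchetgen [5] and Hull [6] obtain exact reductions from bounded to binary outcomes for average treatment effects, by rounding the observations at random. Rounding enters Section 5 as well, but since it alters a nonlinear functional it does not by itself give the reduction. We have found no earlier treatment of efficiency among exactly minimax estimates in these problems, and no earlier general criterion for the reduction.

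Our tool for the mean replaces the risk by a deterministic inequality on $n+1$ points. Adding an observation and then leaving out each point in turn is a familiar device in prediction; see for example [7]. We consider estimates of the form

$$\delta=\bar X-\beta t\{1-\varphi(t,V)\},\qquad t=\bar X-\tfrac12,\quad V=\sum_{i=1}^n u(X_i),\tag{2.3}$$

where $\varphi$ is measurable and $0\le\varphi\le1$. For a point $x$ of $[0,1]^N$, $N=n+1$, write

$$m=\bar x-\tfrac12,\quad e_i=x_i-\bar x,\quad S=\sum_{i=1}^N u(x_i),\quad t_i=m-\frac{e_i}n,\quad V_i=S-u(x_i).$$

Thus $t_i$ and $V_i$ are the values of $t$ and $V$ when $x_i$ is omitted. We shall use the relations

$$\sum e_i=0,\qquad \sum e_i^2\le N(\tfrac14-m^2),\qquad e_it_i\le e_im\le\tfrac12|m|-m^2\le\tfrac1{16}.\tag{2.4}$$

THEOREM 2.1. *Let $\varphi_i=\varphi(t_i,V_i)$. If for every $x\in[0,1]^N$*

$$-\frac1N\sum t_i^2\varphi_i(2-\varphi_i)-\frac2{\beta n}\sum e_it_i\varphi_i\le\frac SN,\tag{2.5}$$

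*then the estimate* (2.3) *is minimax.*

PROOF. Let $X_N$ be a further independent observation. Since $\delta=d+\beta t\varphi$, the risk of $\delta$ exceeds that of $d$ by

$$E\{\beta^2t^2\varphi^2+2\beta t\varphi\,(d-X_N)\}=E\{-\beta^2t^2\varphi(2-\varphi)+2\beta t\varphi\,(\bar X-X_N)\}.$$

Average over the choice of the omitted observation. When it is the $i$th, $\bar X-X_N$ becomes $-Ne_i/n$. The excess is therefore $\beta^2$ times the expectation of the left side of (2.5), and is at most $\beta^2\tau$. By (2.2) the risk of $\delta$ is at most $\beta^2/4$.

**3. An efficient minimax estimate of the mean.** It is enough to add $V$ to the denominator in (2.1).

THEOREM 3.1. *For every $n\ge3$ the estimate*

$$\delta^*=\bar X-\frac{\bar X-\frac12}{1+\sqrt n+\sum X_i(1-X_i)}\tag{3.1}$$

*is minimax. If $F$ is not binomial, $\delta^*$ is efficient at $F$, and*

$$E(\delta^*-\mu)^2\le\frac{\sigma^2}n+\frac1{3n^2\tau^2}.\tag{3.2}$$

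PROOF. The estimate is of the form (2.3) with $\varphi=\varphi(V)=\beta V/(1+\beta V)$. We have $\varphi(S)\le\beta S$ and $0\le\varphi(S)-\varphi(V_i)\le\beta u(x_i)$. Hence by (2.4)

$$\begin{aligned}-\sum e_it_i\varphi_i&=\frac{\varphi(S)}n\sum e_i^2+\sum e_it_i\{\varphi(S)-\varphi(V_i)\}\\&\le\beta S\Big\{\frac Nn\Big(\frac14-m^2\Big)+\frac{|m|}2-m^2\Big\}\le\beta S\Big(\frac N{4n}+\frac1{32}\Big).\end{aligned}$$

For $n\ge3$ the last bracket is at most $n/(2N)$, and (2.5) follows.

Now let $\tau>0$ and $W(V)=(1+\sqrt n+V)^{-1}$, so that $\delta^*=\bar X-tW(V)$. Replace each $u(X_i)$ by a variable with values $0,\frac14$ having conditional mean $u(X_i)$. Their sum is $J/4$, where $J$ is the number of successes in $n$ trials with probability $4\tau$. Jensen's inequality gives

$$EW(V)^2\le E(1+\tfrac14J)^{-2}\le E\frac{16}{(J+1)(J+2)}\le\frac1{n^2\tau^2}.\tag{3.3}$$

Thus $E(\delta^*-\bar X)^2\le1/(4n^2\tau^2)$, which proves efficiency.

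As in Theorem 2.1, the cross term in the risk is

$$-2E\{(\bar X-\mu)tW(V)\}=\frac2nE\sum e_it_iW(V_i).$$

Here $\sum e_it_i\le0$, $W(V_i)-W(S)=u(x_i)W(V_i)W(S)$, and $\sum u(x_i)W(V_i)\le1$. By (2.4) and (3.3) the cross term is at most $EW(S)/(8n)\le1/(8n^2\tau)$. Since $\tau\le\frac14$, this gives (3.2).

**4. The limit of improvement.** The bound (3.2) deteriorates as $F$ approaches a binomial distribution. Some deterioration is unavoidable, since the sample may then consist of zeros and ones. It turns out that observations sufficiently near $0$ and $1$ bind a minimax estimate just as firmly. Put

$$I(p)=-\tfrac12\log\{4p(1-p)\},\qquad \lambda_n(c)=nF_n\{x:u(x)>e^{-c\sqrt n}\}.$$

THEOREM 4.1. *Let $F_n$ be distributions on $[0,1]$ whose means tend to $p$, where $0<p<1$ and $p\ne\frac12$. Expectations refer to samples of size $n$ from $F_n$.*

(i) *Let $\delta_n$ be any sequence of minimax estimates. If $\limsup\lambda_n(c)\le\lambda<\infty$ for some $c>I(p)$, then*

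$$\liminf nE(\delta_n-\bar X)^2\ge e^{-\lambda}(p-\tfrac12)^2.$$

*If $\lambda=0$, then $n$ times the risk of $\delta_n$ tends to $\frac14$.*

(ii) *There is one sequence of minimax estimates $\delta_n^{**}$, not depending on $p$ or $F_n$, with the following property. If $\liminf\lambda_n(c)\ge\lambda$ for some $0<c<I(p)$, where $\lambda\le\infty$, then*

$$\limsup nE(\delta_n^{**}-\bar X)^2\le e^{-\lambda}(p-\tfrac12)^2.$$

PROOF OF (i). Let $\epsilon=e^{-c\sqrt n}$. For large $n$ the set $A=\{x:u(x)\le\epsilon\}$ consists of two intervals, within $2\epsilon$ of $0$ and of $1$, and both have positive $F_n$ measure. Let $G_0,G_1$ be the conditional distributions on these intervals and $m_0,m_1$ their means.

Consider the family $(1-s)G_0+sG_1$, $0\le s\le1$. The number $J$ of observations in the upper interval is sufficient and has a binomial law. Give $s$ the prior density $\pi$ proportional to $\{s(1-s)\}^{\sqrt n/2-1}$. The Bayes estimate of the mean is then

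$$d'=m_0+(m_1-m_0)\{J/n-\beta(J/n-\tfrac12)\},$$

and its Bayes risk is $(m_1-m_0)^2\beta^2/4$. The average risk of $\delta_n$ is at most $\beta^2/4$, and $m_1-m_0\ge1-4\epsilon$. Consequently

$$\sum_j\pi_j\,E\{(\delta_n-d')^2\mid J=j\}\le2\beta^2\epsilon,\tag{4.1}$$

where $\pi_j$ is the marginal probability that $J=j$.

Choose $c'<c$ and $\kappa>0$ such that $I(s)\le c'$ whenever $|s-p|\le2\kappa$. For these $s$ and $n\ge4$,

$$\pi(s)\ge\{4s(1-s)\}^{\sqrt n/2}\ge e^{-c'\sqrt n}.$$

The function $(n+1)\binom njs^j(1-s)^{n-j}$ is a beta density concentrated near $j/n$. Hence $\pi_j\ge e^{-c'\sqrt n}/\{2(n+1)\}$ for $|j/n-p|\le\kappa$ and $n$ large. For these $j$ the conditional expectations in (4.1) are therefore uniformly $o(1/n)$.

Now sample from $F_n$, and let $\mathcal E$ be the event that all observations lie in $A$ and $|J/n-p|\le\kappa$. Given that all lie in $A$ and that $J=j$, the sample has the same distribution as in (4.1), and $|d'-d|\le4\epsilon$. Thus

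$$nE\{(\delta_n-d)^2;\mathcal E\}\to0,\qquad P(\mathcal E)=\{1-\lambda_n(c)/n\}^n\{1+o(1)\}.$$

The variables $n(d-\bar X)^2$ are bounded and tend in probability to $(p-\frac12)^2$. This proves the first assertion.

If $\lambda=0$, then $P(\mathcal E)\to1$ and $\tau(F_n)\to0$. By (2.2) and the boundedness of $n^2E(d-\mu)^4$, we have $nE\{(d-\mu)^2;\mathcal E\}\to\frac14$. The same then holds for $\delta_n$, whose whole risk is at most $1/(4n)$.

PROOF OF (ii). Let $\eta=n^{-1/8}$, and use (2.3) with

$$\varphi(t,V)=\frac{VL(t)}{1+VL(t)},\qquad L(t)=(1+\eta-4t^2)^{-(1-\eta)\sqrt n/2}.$$

We shall verify (2.5) for all sufficiently large $n$. For the remaining $n$ we take $\delta_n^{**}=d$.

We may suppose $S>0$. Put $\psi(t)=t\varphi(t,S)$ and $\Lambda=\log L$. Then

$$\psi'=\varphi+t\Lambda'\varphi(1-\varphi),\qquad \Lambda'(t)=\frac{4(1-\eta)\sqrt n\,t}{1+\eta-4t^2},\qquad|\Lambda'|\le\frac{2\sqrt n}\eta.$$

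Since $\sum e_i=0$,

$$-\sum e_it_i\varphi_i=\sum e_i\{\psi(m)-\psi(t_i)\}+\sum e_it_i\{\varphi(t_i,S)-\varphi(t_i,V_i)\}.$$

By concavity in $V$, the last bracket lies between $0$ and $\varphi(t_i,S)u(x_i)/S$. The mean value theorem and (2.4) now give

$$-\sum e_it_i\varphi_i\le\frac Nn\Big(\frac14-m^2\Big)\max_\xi\psi'(\xi)+\frac1{16}\max_\xi\varphi(\xi,S),\tag{4.2}$$

where $\xi$ ranges over the points of $[-\frac12,\frac12]$ within $1/n$ of $m$.

Suppose first that $|m|<\eta$. For large $n$ we have $4\xi^2\le\eta/2$, so that $L(\xi)$ tends uniformly to zero faster than any power of $n$. Since $\varphi(\xi,S)\le SL(\xi)$, (2.5) follows from (4.2).

Suppose next that $|m|\ge\eta$. Let $\rho=n^{-3/8}$ and $\phi=\varphi(m,S)$. Each of

$$\xi^2,\qquad 1+\eta-4\xi^2,\qquad L(\xi),\qquad\varphi(\xi,S),\qquad1-\varphi(\xi,S)$$

equals its value at $m$ up to a factor $1+O(\rho)$, uniformly in $x$. By (4.2) the second term on the left of (2.5) is at most

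$$2(1-\eta)m^2\phi(1-\phi)\{1+O(\rho)\}+O(\phi/\sqrt n).$$

The function $\varphi(2-\varphi)$ is concave in $V$ and vanishes at $V=0$, and $\sum V_i=nS$. The first term of (2.5) is therefore at most $-m^2\phi(2-\phi)\{1-O(\rho)\}$. Finally

$$-(2-\phi)+2(1-\eta)(1-\phi)=-\phi-2\eta(1-\phi)\le-\eta.$$

The left side of (2.5) is thus at most $\phi\,[m^2\{-\eta+O(\rho)\}+O(n^{-1/2})]$. This is negative for large $n$, because $\rho=o(\eta)$ and $m^2\eta\ge n^{-3/8}$. So $\delta_n^{**}$ is minimax.

Under $F_n$ we have $t\to p-\frac12$ and $n^{-1/2}\log L(t)\to I(p)$ in probability. If some observation has $u(X_i)>e^{-c\sqrt n}$, then $VL(t)\ge e^{-c\sqrt n}L(t)$, and the right side tends to infinity in probability. The probability that there is no such observation is at most $e^{-\lambda_n(c)}$. The result follows from $n(\delta_n^{**}-\bar X)^2\le t^2/\{1+VL(t)\}^2$.

COROLLARY 4.2. *Let $0<p<1$, $p\ne\frac12$, and let $F_n$ give probabilities $1-p$ and $p$ to the points $e^{-c\sqrt n}$ and $1-e^{-c\sqrt n}$. If $c>I(p)$, every sequence of minimax estimates has risk asymptotic to $1/(4n)$. If $0<c<I(p)$, the risk of $\delta_n^{**}$ is asymptotic to $p(1-p)/n$.*

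This follows by applying the theorem with a constant strictly between $c$ and $I(p)$. The case $c=I(p)$ is not decided here. The factor $e^{-\lambda}$ in the theorem is also exact: if $F_n$ is $B_p$ with a fraction $\lambda/n$ of its mass moved to $\frac12$, the bounds (i) and (ii) coincide.

**5. Other functionals.** So far we have relied on the explicit solution of the binomial problem. For nonlinear functionals such a solution is seldom available, and the following argument does not need one.

Let $r\ge2$, and let $k$ be a symmetric Lipschitz function on $[0,1]^r$. The norm $\|k\|$ is the sum of its supremum norm and its Lipschitz constant. We wish to estimate $g(F)=Ek(X_1,\dots,X_r)$. Let $T$ be the usual unbiased estimate, the average of $k$ over all sets of $r$ observations, and put

$$\omega_F(x)=r\{Ek(x,X_2,\dots,X_r)-g(F)\},\qquad v(F)=E\omega_F(X_1)^2.$$

For binomial distributions write

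$$g_0(p)=g(B_p),\qquad v_0(p)=v(B_p)=p(1-p)g_0'(p)^2,\qquad v^*=\max v_0.$$

We assume that $g_0$ is not constant, so that $v^*>0$. Let $M_n$ be the minimax risk over all $F$, and $M_n^0$ the minimax risk over the binomial distributions. The letter $C$ denotes constants depending only on $k$ and, where it is assumed, on the constant in (5.1).

THEOREM 5.1. *The following are equivalent.*

(a) *For some $c>0$ and all $F$,*

$$v(F)\le v^*-c\,\tau(F).\tag{5.1}$$

(b) *For every symmetric kernel of degree $r$ in some neighborhood of $k$ in the norm $\|\cdot\|$, the minimax risks $M_n$ and $M_n^0$ are equal for all sufficiently large $n$.*

*When these hold, there is for all large $n$ a minimax estimate $\delta$ of $g(F)$ such that, for all $F$,*

$$nE(\delta-T)^2\le C\exp\{-n^{1/4}\tau(F)\}.\tag{5.2}$$

We need some preparations. Given the $X$'s, let $Y_1,\dots,Y_n$ be independent, with $Y_i$ distributed according to $B_{X_i}$. Then $Y_i$ has distribution $B_\mu$ and $E|X_i-Y_i|=2\tau$. If $0<\mu<1$, the conditional means of $|X_i-Y_i|$ given $Y_i=1$ and $Y_i=0$ are $\tau/\mu$ and $\tau/(1-\mu)$. For any Lipschitz $h$ on $[0,1]^{2r}$ it follows that

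$$\Big|\int h\,dF^{2r}-\int h\,dB_\mu^{2r}\Big|\le C\|h\|\tau.\tag{5.3}$$

By Hoeffding's formula for the variance of $T$ [8], for $n\ge2r$,

$$n\operatorname{Var}_FT=v(F)+\frac1n\int h_n\,dF^{2r},\qquad v(F)=\int h\,dF^{2r}.\tag{5.4}$$

Here $h$ and $h_n$ are linear combinations of products of two copies of $k$, we have $\|h_n\|\le C$, and $h$ depends continuously on $k$. We shall also use the result in [8] that such an average has variance at most $r/n$ times the variance of its kernel.

LEMMA 5.2. *We have $v^*-Cn^{-1/2}\le nM_n^0\le v^*+C/n$. Also $\liminf nM_n\ge v(F)$ for every $F$.*

PROOF. The upper bound is given by $T$. For the lower bounds let $v(F)>0$, and consider $dF_s=(1+s\omega_F)\,dF$ for small $|s|$. The information $i(s)$ in one observation and the function $\gamma(s)=g(F_s)$ are smooth, and $i(0)=\gamma'(0)=v(F)$.

By the van Trees inequality [9], if $\pi$ is a continuously differentiable density on a compact interval, vanishing at its ends, the average risk of any estimate is at least

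$$\Big(\int\gamma'\pi\Big)^2\Big/\Big(n\int i\pi+\int\pi'^2/\pi\Big).$$

Take for $\pi$ the squared cosine density on $[-n^{-1/4},n^{-1/4}]$. The bound becomes $\{v(F)-O(n^{-1/2})\}/n$. If $F$ is binomial, so are all the $F_s$.

LEMMA 5.3. *If* (5.1) *holds, there is a $c_1>0$ such that every $F$ satisfies one of the following:*

(A) $v(F)\le v^*-c_1$;

(B) $v(F)\le v_0(\mu)-c_1\tau$ *and* $\mu(1-\mu)\ge c_1$.

PROOF. Suppose (A) fails. By (5.1) we have $\tau<c_1/c$, and by (5.3), $v_0(\mu)>v^*-Cc_1$. Given $\kappa>0$, we may thus choose $c_1$ so small that $\mu$ is within $\kappa$ of a point $p$ at which $v_0(p)=v^*$. These points form a compact subset of $(0,1)$. So for small $\kappa$ both $p(1-p)$ and $\mu(1-\mu)$ exceed a fixed positive constant.

Let $G_b$ be the conditional distribution of $X_1$ given $Y_1=b$, and let $H_s=(1-s)G_0+sG_1$. Then $H_\mu=F$. Under $G_b$ the mean of $|X-b|$ is at most $C\tau$. By (5.4), therefore, $\Delta(s)=v(H_s)-v_0(s)$ is a polynomial of degree at most $2r$ whose coefficients are at most $C\tau$ in absolute value. Using (5.1) at $H_p$, we obtain

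$$\Delta(\mu)\le\Delta(p)+C\kappa\tau\le-c\,\tau(H_p)+C\kappa\tau\le\{-c\min(p,1-p)+C\kappa\}\tau.$$

Choosing first $\kappa$ and then $c_1$ small gives (B).

We now define the estimate. Let $f$ be a minimax estimate for the binomial problem, regarded as a function on $\{0,1\}^n$. It exists by compactness, since it may be taken nonrandomized and with values in the range of $g_0$. Let $w=f-T$ on $\{0,1\}^n$, and put

$$\bar w=E\{w(Y)\mid X\},\qquad\epsilon=n^{-3/4},\qquad K=n\epsilon,\qquad Z=\prod_{i=1}^n\{1-\epsilon u(X_i)\},$$

$$\delta=T+Z\bar w.\tag{5.5}$$

On samples of zeros and ones, $\delta=f$. For the rest of the construction let $\tau>0$ and $n\ge\max(3,2r)$.

The factor $Z$ amounts to a change of distribution. Let

$$z=EZ=(1-\epsilon\tau)^n,\qquad dF'=\frac{1-\epsilon u}{1-\epsilon\tau}\,dF.$$

Primes will refer to sampling from $F'$, and we put $\theta'=\mu'(1-\mu')$. Then $E(Z\,\cdot)=zE'(\cdot)$ and $\frac34\tau\le\tau'\le\theta'$. Also $\tau'\le\frac43\tau$, and the variation distance between $F$ and $F'$ is at most $C\epsilon\tau$.

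LEMMA 5.4. *For an absolute constant $c_0>0$,*

$$E'w(Y)^2-E'(Z\bar w^2)\ge c_0\min(1,K\tau)\{E'w(Y)\}^2+c_0\min\Big(1,K\tau+\frac\tau{\theta'}\Big)\operatorname{Var}'w(Y).$$

PROOF. Consider first a single observation, and a function on $\{0,1\}$ written as $\chi(y)=\chi_0+\chi_1(y-\mu')$. Its conditional mean given $X=x$ is $\chi(x)$, and its conditional variance is $\chi_1^2u(x)$. Let $q(\chi)=E'[\{1-\epsilon u(X)\}\chi(X)^2]$. Since $\chi(x)^2\ge\frac12\chi_0^2-\chi_1^2$ and $\epsilon\le\frac12$,

$$E'\chi(Y)^2-q(\chi)=\tau'\chi_1^2+\epsilon E'\{u(X)\chi(X)^2\}\ge\tfrac12\tau'(\chi_1^2+\epsilon\chi_0^2).$$

Now $E'\chi(Y)^2=\chi_0^2+\theta'\chi_1^2$. In the orthonormal basis $1,\ (y-\mu')/\sqrt{\theta'}$, the nonnegative quadratic form $q$ is therefore at most the diagonal form with entries

$$a=1-\tfrac12\epsilon\tau',\qquad b=1-\tfrac12\tau'/\theta',\qquad 0<b\le a.$$

Inequalities between nonnegative forms are preserved by tensor powers, and $E'(Z\bar w^2)$ is the $n$th tensor power of $q$ evaluated at $w$. In the product basis the dominating form has the entry $a^n$ for the constant function, and entries at most $a^{n-1}b$ for all the others. Hence

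$$E'(Z\bar w^2)\le a^n\{E'w(Y)\}^2+a^{n-1}b\operatorname{Var}'w(Y).$$

The lemma follows from $1-x\le e^{-x}$ and $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$.

PROOF OF THEOREM 5.1. Assume (a). We first show that the risk $R$ of (5.5) is at most $M_n^0$ for large $n$, uniformly in $F$. This is clear if $\tau=0$. Otherwise

$$R=\operatorname{Var}_FT+2zE'[\{T(X)-g(F)\}w(Y)]+zE'(Z\bar w^2).$$

Let $V^0$ be the variance of $T$ under $B_{\mu'}$. Since $f=T+w$ is minimax for the binomial problem,

$$V^0+2E'[\{T(Y)-g_0(\mu')\}w(Y)]+E'w(Y)^2\le M_n^0.$$

Combining the two relations gives

$$R-M_n^0\le z(\operatorname{Var}_FT-V^0)+(1-z)(\operatorname{Var}_FT-M_n^0)+zQ,\tag{5.6}$$

where

$$Q=2E'\{Dw(Y)\}-E'w(Y)^2+E'(Z\bar w^2),$$

$$D=E'\{T(X)\mid Y\}-T(Y)+g_0(\mu')-g(F).$$

We estimate the mean and variance of $D$. The mean is $g(F')-g(F)$, which is at most $C\epsilon\tau$ in absolute value. Apart from a constant, $D$ is the average over sets of $r$ indices of the kernel

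$$E'\{k(X_1,\dots,X_r)\mid Y_1,\dots,Y_r\}-k(Y_1,\dots,Y_r).$$

This kernel is at most $C\sum_{i\le r}E'(|X_i-Y_i|\mid Y_i)$ in absolute value, and each summand has second moment $\tau'^2/\theta'$. Hence $\operatorname{Var}'D\le C\tau^2/(n\theta')$.

Apply Lemma 5.4, and the inequality $2xy-\alpha y^2\le x^2/\alpha$, to the means and to the centered parts of $D$ and $w(Y)$ separately. This yields

$$nQ\le\frac{Cn\epsilon^2\tau^2}{\min(1,K\tau)}+\frac{C\tau^2/\theta'}{\min(1,K\tau+\tau/\theta')}\le C\tau\Big(n^{-1/2}+\frac\tau{\theta'}+\frac1{1+K\theta'}\Big).\tag{5.7}$$

In particular $nQ\le C\tau$ always. By (5.3), (5.4) and Lemma 5.2, the other terms of (5.6) satisfy

$$n(\operatorname{Var}_FT-V^0)\le v(F)-v_0(\mu)+C\epsilon\tau,\qquad n(\operatorname{Var}_FT-M_n^0)\le v(F)-v^*+Cn^{-1/2}.$$

We shall also use

$$zK\tau\le1-z\le K\tau,\qquad z\tau\le1/K.$$

In case (A) of Lemma 5.3 we bound $v(F)-v_0(\mu)$ by $C\tau$. For large $n$ this gives

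$$n(R-M_n^0)\le Cz\tau-\tfrac12c_1(1-z)\le z\tau(C-\tfrac12c_1K)\le0.$$

In case (B) we have $\theta'\ge c_1/2$ for large $n$, and both $v(F)-v_0(\mu)$ and $v(F)-v^*$ are at most $-c_1\tau$. Therefore

$$n(R-M_n^0)\le-c_1\tau+Cz\tau(n^{-1/2}+\tau+K^{-1})+C(1-z)n^{-1/2}\le\tau(-c_1+Cn^{-1/4})\le0.$$

Thus $M_n=M_n^0$, and $\delta$ is minimax. Moreover

$$E(\delta-T)^2=zE'(Z\bar w^2)\le zE'w(Y)^2\le2z(M_n^0+V^0)\le Cz/n.$$

This proves (5.2), the same calculation being valid when $\tau=0$.

To obtain (b) we show that (a) holds for every $\tilde k$ near $k$. Let $\tilde h$, $\tilde v$ correspond to $\tilde k$ as in (5.4). Then $\|\tilde h-h\|$ is small, and $\tilde v$ is uniformly near $v$. In case (A) it follows that $\tilde v(F)\le\tilde v^*-c_1/2$. In case (B), applying (5.3) to $\tilde h-h$ gives $\tilde v(F)\le\tilde v_0(\mu)-c_1\tau/2$. So $\tilde k$ satisfies (5.1) with the constant $c_1/2$.

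Conversely, suppose that (a) fails, and fix $\alpha>0$. For every $j$ there is an $F$ with $v(F)>v^*-\tau/j$, and necessarily $\tau=\tau(F)>0$. Add to $k$ the symmetrization of $\alpha u(x_1)\omega_F(x_2)$, whose norm is at most $C\alpha$. The new functional is

$$\tilde g(G)=g(G)+\alpha\,\tau(G)\int\omega_F\,dG.$$

It agrees with $g$ on the binomial distributions, so that $\tilde v^*=v^*$. Since $\int\omega_F\,dF=0$, we have $\tilde\omega_F=(1+\alpha\tau)\omega_F$. For $j$ sufficiently large, then,

$$\tilde v(F)\ge(1+2\alpha\tau)(v^*-\tau/j)>v^*.$$

By Lemma 5.2 the two minimax risks for $\tilde g$ differ for all large $n$. As $\alpha$ was arbitrary, (b) fails.

Unlike Theorem 3.1, this theorem does not give an explicit bound on the sample size required.

**6. Examples.** We verify (5.1) for two families. By Theorem 5.1 its conclusions then hold also for all kernels sufficiently near these.

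PROBLEM 1. (Order statistics.) Let $k$ be a nonzero linear combination of the order statistics of $x_1,\dots,x_r$. This includes the expected range and Gini's mean difference. With $P_s=P(X_1>s)$ we have

$$g(F)=\int_0^1g_0(P_s)\,ds,\qquad v(F)=2\iint_{s<t}g_0'(P_s)g_0'(P_t)P_t(1-P_s)\,ds\,dt.$$

Here the equality $M_n=M_n^0$ is elementary: apply $f$ to the indicators of $X_i>s$ and integrate over $s$. What the theorem adds is efficiency, and stability under perturbation.

For $0<a\le b<1$,

$$|g_0'(a)g_0'(b)|\,a(1-b)\le v^*\Big\{\frac{a(1-b)}{b(1-a)}\Big\}^{1/2}\le v^*\Big(1-\frac{b-a}2\Big).$$

The inequality between the extreme members also holds if $a=0$ or $b=1$. Since $\iint_{s<t}(P_s-P_t)\,ds\,dt=\tau$, we obtain $v(F)\le v^*(1-\tau)$.

PROBLEM 2. (Moments of a difference.) Let $g=E|X_1-X_2|^s$ with $s\ge2$. For $s=2$ this is twice the variance. We have $g_0(p)=2p(1-p)$ and $v^*=\frac14$. Write $k_{ij}=|X_i-X_j|^s$ and

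$$\Gamma=\tfrac12(k_{12}+k_{13}+k_{23})-(k_{12}k_{13}+k_{12}k_{23}+k_{13}k_{23}).$$

Then

$$v(F)=4(Ek_{12}k_{13}-g^2)=\tfrac14-4(g-\tfrac14)^2-\tfrac43E\Gamma.$$

Let $\ell$ be the range of $X_1,X_2,X_3$, and let the middle point divide it in the proportions $a$ and $b=1-a$. Since $a^s+b^s\le1-2ab$ and $a^sb^s\le ab/4$,

$$\begin{aligned}\Gamma&=\tfrac12\ell^s(1-\ell^s)(1+a^s+b^s)+\ell^{2s}\{\tfrac12(1-a^s-b^s)-a^sb^s\}\\&\ge\tfrac12\ell^{2s}(1-\ell+ab).\end{aligned}$$

Each of the three points is within $1-\ell+2ab$ of $0$ or $1$. Hence $\Gamma\ge\frac14k_{12}^2\,u(X_3)$, and $E\Gamma\ge g^2\tau/4$. Treating $g\ge\frac18$ and $g<\frac18$ separately, we find $v(F)\le\frac14-\tau/192$.

For each $s\ge2$ and all large $n$, therefore, the minimax risk is exactly that of estimating $2p(1-p)$ from $n$ binomial trials. It is attained by an estimate asymptotically equivalent to $T$ at every distribution that is not binomial.
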